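# Tight Bounds on Continuous k-Means and k-Median: A Sum-of-Norms Transport Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy a deterministic clustering algorithm must give up if its output is to vary continuously with the data. Data sets and weighted sets of $k$ centers are both treated as probability measures and compared by optimal transport. In every normed space of dimension at least two, the best approximation ratio of a continuous algorithm is $\Theta(k^2)$ for $k$-median and $\Theta(k^3)$ for $k$-means. The lower bound is topological and uses only $k+1$ points on a circle. The matching algorithm uses a sum-of-norms penalty to fuse rows of a transport plan into at most $k$ classes, with no separation assumption. It is also Lipschitz. Its Lipschitz constant depends on neither the sample size nor the dimension, and is optimal up to a factor $\log k$.

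## 1 Introduction

The $k$-means and $k$-median problems ask for $k$ centers that summarize a data set at the smallest cost. Their solutions are discontinuous: when two clusterings are nearly tied, an arbitrarily small change in the data can replace one by the other. This is a difficulty when clusters are compared across samples or tracked as the data move.

This paper asks whether the discontinuity can be removed by settling for an approximate solution. Is there a deterministic continuous algorithm whose approximation ratio stays bounded as the sample size and the dimension grow? If so, what is the best ratio? To our knowledge, even the first question was open for general $k$. We answer both. For the $p$-th power of the distance, the best ratio is $\Theta(k^{p+1})$.

The difficulty is that smoothing a clustering usually produces too many centers. If each point is replaced by a local average, nearby points receive similar averages, whereas we need equal ones. We resolve this with an idea from class-based optimal transport (OT). Rahbar et al. (2023) use a sum-of-norms (SON) penalty to make the rows of a transport plan exactly equal within each class. They prove equality by solving a problem with one row per class and lifting its solution through an explicit certificate. Their goal is to recover well-separated classes. We apply the same mechanism to arbitrary data, at a scale where the dense part of the data consists of at most $k$ small, possibly overlapping classes. Fusion then limits the number of centers. It also makes the centers stable, because a fused row responds to the average motion of its class.

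**Computational cost:** The algorithm never solves an NP-hard problem. It needs one linear program, some scalar equations and one convex SON program.

**Summary of contributions:**

i. Section 2.1 formulates continuous clustering and shows that two stronger requirements cannot be met.

ii. Section 2.2 gives a two-stage scheme based on SON fusion and transport.

iii. Theorem 3.1 shows that every continuous algorithm has ratio $\Omega(k^{p+1})$.

iv. Theorem 3.2 shows that our scheme has ratio $O(k^{p+1})$ and Lipschitz constant $O(k^{1+1/p}\log 2k)$.

### 1.1 Relation to Literature

Empirical $k$-means converges when the population optimum is unique (Pollard, 1981). Multiple optima cause instability (Ben-David et al., 2006, 2007). Randomized algorithms can make the *distribution* of their output stable (Yoshida and Ito, 2022; Kumabe and Yoshida, 2023). Here the output itself must be continuous, at every input.

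**Lipschitz clustering:** The closest work concerns retractions from $n$-point sets onto $k$-point sets that are Lipschitz in the Hausdorff metric, which corresponds to the $k$-center objective. Kovalev (2016) constructed them in Hilbert space using the gradient flow of a sum of norms. Akofor and Kovalev (2021) proved a lower bound linear in $k$ from the topology of finite subsets of a circle. Our lower bound follows their choice of the circle, with a moment argument in place of homology.

Kovalev (2026) obtained Lipschitz constant $6n-8$ in every normed space. On $n$ equally weighted points, this gives ratio $O(n^{p+1})$ for our objective. We replace $n$ by $k$ and show that this is optimal. By Proposition 1, no Hausdorff-continuous algorithm has a bounded ratio when $k\ge3$. A related impossibility for three centers moving with bounded velocity is due to Durocher (2006).

**Techniques:** SON clustering goes back to Pelckmans et al. (2005), Lindsten et al. (2011) and Hocking et al. (2011). Versions of the fusion criterion in Lemma B.1 also appear in Panahi et al. (2017), Chiquet et al. (2017) and Dunlap and Mourrat (2024). Our first local scale is a variant of the radius of Mettu and Plaxton (2003). The rounding in Lemma B.2 follows Charikar et al. (2002). Weights raised to a logarithmic power are a standard device in Lipschitz extension (Johnson et al., 1986).

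## 2 Problem Formulation and SON-Fused Transport

### 2.1 Problem Formulation

Fix a nonzero real normed space $\mathcal X$, an exponent $p\in[1,\infty)$ and an integer $k\ge1$. Let $\mathcal P$ be the set of finitely supported probability measures on $\mathcal X$, and let $\mathcal P_k$ consist of those with at most $k$ atoms. A data set is $\mu=\sum_{i=1}^n\mu_i\delta_{x_i}$, where $\mu_i>0$ and repeated points are allowed. Define
$$\mathrm{cost}(\mu,C)=\sum_i\mu_i\,\mathrm{dist}(x_i,C)^p,\qquad \mathrm{opt}(\mu)=\inf_{|C|\le k}\mathrm{cost}(\mu,C).$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Let $W_p$ be the $p$-Wasserstein distance. Then $\mathrm{cost}(\mu,\operatorname{supp}\nu)\le W_p^p(\mu,\nu)$ and $\mathrm{opt}(\mu)=\inf_{\nu\in\mathcal P_k}W_p^p(\mu,\nu)$.

**Definition 1.** A *clustering rule* is a map $\mathcal A:\mathcal P\to\mathcal P_k$. It has *ratio* $\rho$ if $\mathrm{cost}(\mu,\operatorname{supp}\mathcal A\mu)\le\rho\,\mathrm{opt}(\mu)$ for every $\mu$.

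Thus a rule reports at most $k$ centers together with their masses.

**Definition 2.** A rule is *continuous* if it is continuous from $(\mathcal P,W_p)$ to $(\mathcal P_k,W_1)$. It is *$L$-Lipschitz* if $W_1(\mathcal A\mu,\mathcal A\mu')\le L\,W_p(\mu,\mu')$ for all $\mu,\mu'$.

#### 2.1.1 The Choice of Output Metric

One might prefer to ignore the masses, or to compare outputs in a stronger Wasserstein distance. Both choices fail.

**Proposition 1.**

1. For $k\ge3$, no map from $(\mathcal P,W_p)$ to sets of at most $k$ centers has a finite ratio and is continuous in the Hausdorff metric.
2. For $k\ge2$ and $p'>1$, no rule that fixes every element of $\mathcal P_k$ is Lipschitz from $W_p$ to $W_{p'}$.

*Proof.* See Appendix C. ∎

### 2.2 Clustering with SON

Write $D_{ij}=\|x_i-x_j\|$. For $a\in\mathbb R^n$, let $\|a\|_\mu=(\sum_i\mu_i|a_i|^p)^{1/p}$. We use the parameters
$$\lambda=30\cdot6^p,\qquad \Lambda=18^p\lambda k,\qquad \eta=\frac1{20\Lambda},\qquad q=2+\ln k,$$
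and the ramp $\varphi(t)=\min\{1,(2-t)_+\}$. If $\mu\in\mathcal P_k$, the scheme returns $\mu$. Assume now that $\mu\notin\mathcal P_k$.

We first estimate the optimal cost by transporting $\mu$ to itself. Let $B(\mu,\mu)$ be the set of nonnegative matrices whose row and column sums are $(\mu_i)$. Set $\tau=8v$, where
$$v^p=\min\Big\{\sum_{i,j}X_{ij}D_{ij}^p:\ X\in B(\mu,\mu),\ \ \sum_j\max_i\frac{X_{ij}}{\mu_i}\le k\Big\}.\tag{2.1}$$
The last constraint relaxes the requirement that $X$ consist of $k$ diagonal blocks, each a product coupling.

Next define local scales $r_i,h_i>0$ and weights $\omega_i$ by
$$\big\|\big((r_i-D_{ij})_+\big)_j\big\|_\mu=2\tau,\qquad \big\|\big((h_i-r_j-\eta D_{ij})_+\big)_j\big\|_\mu=2\tau,\qquad \omega_i=\mu_i\Big(\frac{h_i}{\tau}\Big)^p.\tag{2.2}$$
The radius $r_i$ is small where the data are dense. The scale $h$ is a slowly varying lower envelope of $r$, up to a constant. The *core* is the index set
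$$I=\{i:r_i<6h_i\}.$$

#### 2.2.1 Two-Stage Scheme

**Fusion.** Let $E_{ij}=\min\{D_{ij}/h_j,\,5\Lambda\}$. Writing $E_i$ and $U_i$ for rows, solve
$$U=\arg\min_{U\in\mathbb R^{n\times n}}\ \frac12\sum_i\omega_i\|U_i-E_i\|_2^2+\frac\lambda2\sum_{i,l}\omega_i\omega_l\|U_i-U_l\|_1.\tag{2.3}$$
Turn these fused costs into a row-stochastic plan $Q$ and take the barycenter of each row:
$$g_{ij}=\varphi\Big(\frac{U_{ij}}{2\Lambda}\Big),\qquad Q_{ij}=\frac{\omega_jg_{ij}^q}{\sum_l\omega_lg_{il}^q},\qquad y_i=\sum_jQ_{ij}x_j.\tag{2.4}$$
We will show that the rows $Q_i$ with $i\in I$ take at most $k$ distinct values.

**Transport.** Send the mass of each point to the core by a second plan, and from there to the barycenters:
$$f_{ij}=\varphi\Big(\frac{r_j}{3h_j}\Big)\varphi\Big(\frac{\eta D_{ij}}{h_i}\Big),\qquad P_{ij}=\frac{\omega_jf_{ij}^q}{\sum_l\omega_lf_{il}^q},\qquad \mathcal A_{\rm SON}\,\mu=\sum_{i,j}\mu_iP_{ij}\,\delta_{y_j}.\tag{2.5}$$
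A point may divide its mass among several centers. This allows a center to appear or disappear continuously.

## 3 Main Theoretical Results

**Topological threshold:** Continuity alone forces a polynomial loss, whatever the running time.

**Theorem 3.1.** *Let $\dim\mathcal X\ge2$. Put $\kappa=1$ if $\mathcal X$ is an inner product space and $\kappa=2$ otherwise. Suppose that a continuous rule has finite ratio $\rho$, even just on data sets with at most $k+1$ atoms. Then*
$$\rho\ge\frac{(k+1)^{p+1}}{(2\pi\kappa)^p}.$$
*If the rule is also $L$-Lipschitz, then $L\ge(k+1)^{1+1/p}/(2\pi\kappa)$.*

*Proof.* See Appendix A. ∎

In the plane, the proof shows that every such rule maps some data set on the unit circle to a single center at the origin.

**Deterministic guarantee:** The SON scheme attains this ratio up to a constant.

**Theorem 3.2.** *There is a constant $C_p$, depending only on $p$, such that the following hold in every normed space, for all $k$ and all $\mu,\mu'\in\mathcal P$.*

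1. *The measure $\mathcal A_{\rm SON}\,\mu$ is well defined and has at most $k$ atoms.*
2. *$W_p^p(\mu,\mathcal A_{\rm SON}\,\mu)\le C_p\,k^{p+1}\,\mathrm{opt}(\mu)$.*
3. *$W_1(\mathcal A_{\rm SON}\,\mu,\mathcal A_{\rm SON}\,\mu')\le L\,W_p(\mu,\mu')$, where $L=C_p\,k^{1+1/p}\log(2k)$.*

*Proof.* See Appendix B. ∎

Together, the theorems show that the best ratio of a continuous rule is $\Theta(k^{p+1})$. Part 2 is stronger than a bound on the ratio, since it also controls the reported masses.

**Statistical stability:** No uniqueness assumption is needed for convergence under sampling.

**Corollary 3.3.** *In $\mathbb R^d$, the rule $\mathcal A_{\rm SON}$ extends to all distributions $\mu$ with finite $p$-th moment, and Theorem 3.2 still holds. For the empirical measures $\hat\mu_n$ of an i.i.d. sample, $\mathcal A_{\rm SON}\,\hat\mu_n\to\mathcal A_{\rm SON}\,\mu$ in $W_1$ almost surely. Moving one sample point by a distance $R$ changes the output by at most $LR/n^{1/p}$.*

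*Proof.* The set $\mathcal P$ is dense for $W_p$, and $\mathcal P_k$ is complete for $W_1$. So the Lipschitz map extends. Part 2 passes to the limit because $\mathrm{opt}^{1/p}$ is 1-Lipschitz and $W_p$ is weakly lower semicontinuous. The other claims follow from part 3 and the almost sure convergence $W_p(\hat\mu_n,\mu)\to0$. ∎

## 4 Computing the Scheme

Problem (2.1) is a linear program with $O(n^2)$ variables and constraints. Only its value is used, so ties between optimal plans do not matter. The $2n$ equations in (2.2) are monotone in one unknown, and for $p\in\{1,2\}$ they have closed-form solutions after sorting. Problem (2.3) separates into $n$ scalar SON problems, one per column, each a strictly convex problem that can be written as a quadratic program. The remaining steps are explicit. Our guarantees refer to exact solutions of these programs.

## 5 Conclusion

In dimension at least two, continuity costs a factor $\Theta(k^2)$ for $k$-median and $\Theta(k^3)$ for $k$-means. A Lipschitz rule built from SON-fused transport plans attains these rates. We have not optimized the constants, which are large. The logarithmic gap in the Lipschitz constant and the optimal ratio on the line remain open.

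## References

- Akofor, E. and Kovalev, L. V. (2021). Growth rate of Lipschitz constants for retractions between finite subset spaces. *Studia Math.* arXiv:2005.13579.
- Ben-David, S., von Luxburg, U. and Pál, D. (2006). A sober look at clustering stability. *COLT*.
- Ben-David, S., Pál, D. and Simon, H. U. (2007). Stability of k-means clustering. *COLT*.
- Carathéodory, C. (1911). Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen. *Rend. Circ. Mat. Palermo*.
- Charikar, M., Guha, S., Tardos, É. and Shmoys, D. (2002). A constant-factor approximation algorithm for the k-median problem. *JCSS*.
- Chiquet, J., Gutierrez, P. and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *JCGS*.
- Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *JMLR*.
- Durocher, S. (2006). *Geometric Facility Location under Continuous Motion*. PhD thesis, University of British Columbia.
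- Hocking, T., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.
- Johnson, W., Lindenstrauss, J. and Schechtman, G. (1986). Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*
- Kovalev, L. V. (2016). Lipschitz retraction of finite subsets of Hilbert spaces. *Bull. Aust. Math. Soc.*
- Kovalev, L. V. (2026). Lipschitz clustering in normed spaces and barycentric spaces. arXiv:2610.31555.
- Kumabe, S. and Yoshida, Y. (2023). Lipschitz continuous algorithms for graph problems. *FOCS*.
- Lindsten, F., Ohlsson, H. and Ljung, L. (2011). Clustering using sum-of-norms regularization. *IEEE SSP*.
- Mettu, R. and Plaxton, C. G. (2003). The online median problem. *SIAM J. Comput.*
- Panahi, A., Dubhashi, D., Johansson, F. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. *ICML*.
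- Pelckmans, K., De Brabanter, J., Suykens, J. and De Moor, B. (2005). Convex clustering shrinkage. *PASCAL Workshop*.
- Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.*
- Rahbar, A., Panahi, A., Haghir Chehreghani, M., Dubhashi, D. and Krim, H. (2023). Recovery bounds on class-based optimal transport: a sum-of-norms regularization framework. *ICML*. arXiv:1903.03850.
- Yoshida, Y. and Ito, S. (2022). Average sensitivity of Euclidean k-clustering. *NeurIPS*.

## A Proof of Theorem 3.1

Choose real-linear maps $\iota:\mathbb C\to\mathcal X$ and $\Pi:\mathcal X\to\mathbb C$ with $\Pi\iota=\mathrm{id}$ and $\|\iota\|\|\Pi\|\le\kappa$. In an inner product space, use an isometry and an orthogonal projection. In general, take an Auerbach basis of a plane and extend its dual functionals by Hahn–Banach. Both maps then have norm at most $\sqrt2$.

Let $\mathbb T$ be the image of the unit circle under $\iota$. Let $\mathcal P_k(\mathbb T)$ be the compact set of measures in $\mathcal P_k$ supported on $\mathbb T$. Define
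$$\zeta(x)=\frac{\Pi x}{\max\{1,|\Pi x|\}},\qquad m(\nu)=\Big(\int\zeta^j\,d\nu\Big)_{j=1}^k\in\mathbb C^k.$$
The map $m$ is continuous in $W_1$. By the Vandermonde determinant, the vectors $(w,w^2,\dots,w^k)$ for at most $k$ distinct nonzero numbers $w$ are linearly independent. Hence
$$\nu\in\mathcal P_k\ \text{ and }\ m(\nu)=0\quad\Longrightarrow\quad\operatorname{supp}\nu\subset\ker\Pi.\tag{A.1}$$
In particular, $m$ does not vanish on $\mathcal P_k(\mathbb T)$.

**The moment body.** This step is classical (Carathéodory, 1911). Let $K$ be the image under $m$ of all probability measures on $\mathbb T$. It is compact and convex.

A supporting hyperplane at $b\in\partial K$ gives a nonzero, nonnegative trigonometric polynomial of degree at most $k$. Its integral vanishes against every measure on $\mathbb T$ with moments $b$. It has at most $k$ distinct zeros, since each has even multiplicity. Every such measure is supported on these zeros, and linear independence determines its masses.

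Thus $b$ is the moment vector of a unique measure $\sigma(b)$ on $\mathbb T$, and $\sigma(b)\in\mathcal P_k(\mathbb T)$. The map $\sigma$ is continuous by compactness. The uniform measure shows that $0\in K$, and (A.1) shows that $0\notin\partial K$. So $0$ is an interior point.

**The rule on the boundary.** If $\nu\in\mathcal P_k(\mathbb T)$ has exactly $k$ atoms, a finite ratio forces $\operatorname{supp}\mathcal A\nu=\operatorname{supp}\nu$. Such measures are dense in $\mathcal P_k(\mathbb T)$. Continuity and compactness therefore give
$$(1-t)\nu+t\,\mathcal A\nu\in\mathcal P_k(\mathbb T)\qquad\text{for all }\nu\in\mathcal P_k(\mathbb T),\ t\in[0,1].\tag{A.2}$$

**A data set that collapses.** Write $z\in K$ as $z=tb$ with $b\in\partial K$ and $t\in[0,1]$. Set
$$\mu_z=t\,\sigma(b)+(1-t)\,\delta_{\iota(1)},\qquad F(z)=m(\mathcal A\mu_z).$$
Each $\mu_z$ has at most $k+1$ atoms, and $F$ is continuous on $K$.

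Suppose that $F$ has no zero. Map $z$ to the point where the ray from $0$ through $-F(z)$ meets $\partial K$. By Brouwer's theorem, this map has a fixed point $b\in\partial K$. Then $(1-t)b+tF(b)=0$ for some $t\in(0,1)$. This is the moment vector of the measure in (A.2) with $\nu=\sigma(b)$, which contradicts (A.1).

Hence some $\mu=\mu_z$ has $\operatorname{supp}\mathcal A\mu\subset\ker\Pi$. Every point of $\mathbb T$ is at distance at least $1/\|\Pi\|$ from $\ker\Pi$. So the rule pays at least $\|\Pi\|^{-p}$ on $\mu$. As its ratio is finite, $\mu$ has exactly $k+1$ atoms.

Let $a_i$ be their masses, and let $\gamma_i$ be the angle from the $i$-th atom to the next. Since $\sum a_i=1$ and $\sum\gamma_i=2\pi$, the AM–GM inequality gives
$$\min_i a_i\gamma_i^p\le\frac{(2\pi)^p}{(k+1)^{p+1}}.$$
Moving the minimizing atom onto the next one produces $\nu\in\mathcal P_k(\mathbb T)$ with
$$\mathrm{opt}(\mu)^{1/p}\le W_p(\mu,\nu)\le2\pi\|\iota\|(k+1)^{-1-1/p}.$$
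This proves the bound on $\rho$. By (A.2), $\mathcal A\nu$ is supported on $\mathbb T$, so $W_1(\mathcal A\mu,\mathcal A\nu)\ge1/\|\Pi\|$. This proves the bound on $L$. ∎

## B Proof of Theorem 3.2

Constants denoted by $C$ or hidden in $\lesssim$ depend only on $p$. We write $\omega(S)=\sum_{i\in S}\omega_i$.

### B.1 The SON Problem

Each column of (2.3) is an instance of
$$\min_{u\in\mathbb R^n}\ \frac12\sum_l\omega_l(u_l-t_l)^2+\frac\lambda2\sum_{l,m}\omega_l\omega_m|u_l-u_m|.$$

**Lemma B.1.** *The solution $u$ has the following properties.*

1. *$|u_l-t_l|\le\lambda\|\omega\|_1$ for every $l$.*
2. *If $|t_l-t_m|\le\lambda\,\omega(S)$ for all $l,m\in S$, then $u$ is constant on $S$.*
3. *If $u'$ is the solution for $(t',\omega')$ and $a\ge0$, then*
$$\sum_l\omega_l\big(|u'_l-u_l|-a\big)_+\le\sum_l\omega_l\big(|t'_l-t_l|+\lambda\|\omega'-\omega\|_1-a\big)_+.$$

*Proof.* The unique solution is characterized by
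$$u_l=t_l-\lambda\sum_m\omega_mz_{lm},\qquad z_{lm}=-z_{ml}\in\partial|\cdot|(u_l-u_m).\tag{B.1}$$
This gives part 1.

For part 2, replace $S$ by one index with weight $\omega(S)$ and value $\bar t=\sum_{l\in S}\omega_lt_l/\omega(S)$, and solve the smaller problem. Give each $l\in S$ the solution value of the merged index, together with its multipliers to indices outside $S$. Inside $S$, set
$$z_{lm}=\frac{t_l-t_m}{\lambda\,\omega(S)}\in[-1,1].$$
Then $\lambda\sum_{m\in S}\omega_mz_{lm}=t_l-\bar t$, so (B.1) holds.

Part 3 is the usual comparison argument for total variation penalties. Write $u'_l=t''_l-\lambda\sum_m\omega_mz'_{lm}$, where $|t''_l-t'_l|\le\lambda\|\omega'-\omega\|_1$. Let $A=\{l:u'_l-u_l>a\}$. For $l\in A$ and $m\notin A$ we have $u'_l-u'_m>u_l-u_m$, and hence $z'_{lm}\ge z_{lm}$. Subtract the optimality conditions and sum over $A$ with weights $\omega_l$. Pairs inside $A$ cancel, which leaves
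$$\sum_{l\in A}\omega_l(u'_l-u_l-a)\le\sum_{l\in A}\omega_l(t''_l-t_l-a).$$
Add the corresponding inequality for the disjoint set $\{l:u_l-u'_l>a\}$. ∎

### B.2 The Scales

**Lemma B.2.** *We have $\mathrm{opt}(\mu)^{1/p}\le\tau\le16\,\mathrm{opt}(\mu)^{1/p}$. Moving each $x_i$ by a distance $d_i$ changes $\tau$ by at most $16\|d\|_\mu$.*

*Proof.* Given at most $k$ centers, let $e_i$ be the distance from $x_i$ to the nearest one. Partition the indices by nearest center into cells $V_a$ of mass $m_a$. Set $X_{ij}=\mu_i\mu_j/m_a$ for $i,j\in V_a$, and $X_{ij}=0$ across cells. This plan is feasible in (2.1), and $D_{ij}\le e_i+e_j$ on its support. So $v\le2\|e\|_\mu$, which proves the upper bound.

Moving the points leaves the feasible set unchanged and changes $D_{ij}$ by at most $d_i+d_j$. By Minkowski's inequality, $v$ changes by at most $2\|d\|_\mu$.

For the lower bound, let $X$ be optimal and put $c_i^p=\sum_jX_{ij}D_{ij}^p/\mu_i$, so that $\|c\|_\mu=v$. Scan the points in increasing order of $c_i$. If a previously kept point lies within $4c_i$ of $x_i$, move the mass of $x_i$ there. Otherwise keep $x_i$. This moves $\mu$ by at most $4v$ in $W_p$. The kept set $S$ carries masses $w_l$ with $\sum_{l\in S}w_lc_l^p\le v^p$. We are done unless $b=|S|-k$ is positive.

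Let $\Delta_l>4c_l$ be the distance from $x_l$ to the nearest other kept point. By Markov's inequality,
$$\beta_l:=\sum_{j:\,D_{lj}\ge\Delta_l/2}\frac{X_{lj}}{\mu_l}\le\Big(\frac{2c_l}{\Delta_l}\Big)^p\le\frac12.$$
The sets $\{j:D_{lj}<\Delta_l/2\}$ are disjoint, so the constraint in (2.1) gives $\sum_l(1-\beta_l)\le k$. The numbers $2\beta_l\in[0,1]$ therefore sum to at least $2b$. Also $\sum_l2\beta_lw_l\Delta_l^p\le2^{p+1}v^p$. Hence the $2b$ smallest values of $w_l\Delta_l^p$ sum to at most $(4v)^p$.

With ties broken by a fixed order on pairs, the nearest-neighbor graph on $S$ is a forest. Color it properly with two colors. Among those $2b$ points, choose $b$ of the same color and move each to its nearest neighbor. This leaves $k$ atoms and costs at most $4v$ in $W_p$. So $\mathrm{opt}(\mu)^{1/p}\le8v$. ∎

In particular, $\tau>0$ when $\mu\notin\mathcal P_k$. For $a\in\mathbb R^n_{\ge0}$ and $\beta>0$, let $T(a,\beta)$ be the unique solution of $\|(T-a)_+\|_\mu=\beta$. It exceeds $\min_ja_j$. Both scales in (2.2) have this form.

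**Lemma B.3.** *Suppose that $a'_j\le(1+\gamma)a_j+\alpha+b_j$ for all $j$, where $\gamma,\alpha,b_j\ge0$. Then*
$$T(a',\beta')\le\alpha+(1+\gamma)\chi\,T(a,\beta),\qquad\text{where }\chi=\max\{1,(\beta'+\|b\|_\mu)/\beta\}.$$

*Proof.* Let $T^*$ be the right side. Since $a_j\ge0$, we have $(T^*-a'_j)_++b_j\ge\chi\,(T(a,\beta)-a_j)_+$. Thus $\|(T^*-a')_+\|_\mu\ge\chi\beta-\|b\|_\mu\ge\beta'$. ∎

**Lemma B.4.** *Let $N_i=\{l:D_{il}<r_i\}$.*

1. *$|r_i-r_j|\le D_{ij}$, $\ |h_i-h_j|\le\eta D_{ij}$ and $h_i\le3r_i$.*
2. *There is a set $C^*$ of at most $k$ points with $\mathrm{dist}(x_i,C^*)<r_i$ for all $i$.*
3. *$\|h\|_\mu\le18k^{1/p}\tau$, and hence $\|\omega\|_1\le18^pk$.*
4. *If $i\in I$, then $h_l\ge h_i/2$ for $l\in N_i$, and $\omega(N_i)\ge6^{-p}$.*
5. *For every $i$, we have $f_{il}=1$ on a set of indices $l$ of weight at least $6^{-p}$.*

*Proof.* (1) The first two claims follow from Lemma B.3 with $\gamma=0$, $b=0$ and $\beta'=\beta$. The third follows from $3r_i-r_j-\eta D_{ij}\ge2(r_i-D_{ij})$.

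(2) By Lemma B.2, we can choose $C^*$ so that $e_i=\mathrm{dist}(x_i,C^*)$ satisfies $\|e\|_\mu<2\tau$. If $e_i\ge r_i$, then $(r_i-D_{ij})_+\le e_j$ for all $j$. This contradicts (2.2).

(3) For $i,j$ in the same cell $V_a$ of $C^*$, we have $(r_i-e_i)_+\le(r_i-D_{ij})_++e_j$. Taking norms over $j\in V_a$ gives $r_i\le e_i+4\tau m_a^{-1/p}$, where $m_a$ is the mass of the cell. Therefore $\|r\|_\mu\le2\tau+4k^{1/p}\tau$. Now use $h\le3r$.

(4) For $l\in N_i$ we have $h_l\ge(1-6\eta)h_i\ge h_i/2$. By (2.2), $\sum_{l\in N_i}\mu_l\ge(2\tau/r_i)^p$. Hence $\omega(N_i)\ge(h_i/r_i)^p\ge6^{-p}$.

(5) Let $j$ minimize $r_j+\eta D_{ij}$. This minimum is less than $h_i$. Minimality and the triangle inequality give $r_l+\eta D_{jl}\ge r_j$ for all $l$. So $h_j>r_j$, and $j\in I$. For $l\in N_j$,
$$r_l\le2r_j,\qquad h_l\ge(1-\eta)r_j,\qquad \eta D_{il}\le\eta D_{ij}+r_j<h_i.$$
Thus $r_l\le3h_l$ and $f_{il}=1$. Apply part 4 to $N_j$. ∎

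### B.3 Number of Centers and Cost

We record three consequences. Lemmas B.1(1) and B.4(3) give $|U_{ij}-E_{ij}|\le\Lambda$. Hence
$$D_{ij}\le\Lambda h_j\ \Rightarrow\ g_{ij}=1,\qquad\qquad D_{ij}\ge5\Lambda h_j\ \Rightarrow\ g_{ij}=0.\tag{B.2}$$
Since $h$ is $\eta$-Lipschitz,
$$D_{ij}\le10\Lambda h_j\ \Rightarrow\ h_j/2\le h_i\le3h_j/2.\tag{B.3}$$
Finally, (2.5) gives
$$f_{ij}>0\ \Rightarrow\ j\in I,\quad D_{ij}\le40\Lambda h_i,\quad h_j\le3h_i.\tag{B.4}$$

**The rule is well defined.** Each denominator of $P$ is at least $6^{-p}$ by Lemma B.4(5). Each denominator of $Q$ is positive because $g_{ii}=1$. For $i\in I$ and $l\in N_i$ we have $D_{il}\le12h_l$, so $g_{il}=1$. Thus the denominator of each core row of $Q$ is also at least $6^{-p}$.

The output does not change when an atom is split into coincident copies. Indeed, merging the copies in a plan, or splitting them proportionally, preserves feasibility and cost in (2.1). So $\tau$, $r$ and $h$ are unchanged, and $\omega$ splits proportionally. By the proof of Lemma B.1(2), rows and columns of $U$ are merely duplicated. Hence the output depends only on the measure $\mu$.

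**At most $k$ centers.** Assign each $i\in I$ to a nearest point of $C^*$. Suppose that $i,l\in I$ are assigned to the same point. Then
$$D_{il}<r_i+r_l<6(h_i+h_l)\le12h_i+6\eta D_{il},$$
so $D_{il}\le13h_i$. The points indexed by $S=N_i\cup\{l\}$ therefore have diameter at most $19h_i$.

Take a column $j$ with $g_{ij}>0$. By (B.2) and (B.3), $h_i\le3h_j/2$. So column $j$ of $E$ varies on $S$ by at most
$$19h_i/h_j<30\le\lambda\,\omega(S).$$
Lemma B.1(2) gives $U_{ij}=U_{lj}$, and so $g_{ij}=g_{lj}$. The same holds when $g_{lj}>0$, by symmetry. Thus $Q_i=Q_l$ and $y_i=y_l$. By (B.4), only core indices receive mass. This proves part 1 of the theorem.

**Cost.** By (B.2) and (B.3), $Q_{jl}>0$ implies $h_l\le2h_j$ and $D_{jl}\le10\Lambda h_j$. Hence $\|y_j-x_j\|\le10\Lambda h_j$. Together with (B.4), this gives
$$P_{ij}>0\ \Rightarrow\ \|x_i-y_j\|\le70\Lambda h_i.\tag{B.5}$$
The coupling $(\mu_iP_{ij})$ now shows that
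$$W_p(\mu,\mathcal A_{\rm SON}\,\mu)\le70\Lambda\|h\|_\mu\lesssim k^{1+1/p}\,\mathrm{opt}(\mu)^{1/p}.$$
This proves part 2.

### B.4 Small Perturbations

Fix $\mu\notin\mathcal P_k$. Move its points to $x'_i$, keeping the masses, and use primes for the resulting quantities. Throughout this subsection, $x'$ lies in a sufficiently small neighborhood of $x$. The neighborhood may depend on the data and on $k$, but the constants do not. Put
$$d_i=\|x'_i-x_i\|,\qquad \varepsilon=\|d\|_\mu,\qquad \theta=\varepsilon/\tau,\qquad s_i=d_i/h_i.$$
The definition of $\omega$ and Hölder's inequality give
$$\sum_i\omega_is_i^p=\theta^p,\qquad \sum_i\omega_is_i\lesssim k\theta.\tag{B.6}$$

**Lemma B.5.** *For all $i,j$, we have $|f'_{ij}-f_{ij}|\lesssim\theta+\eta s_i+s_j$. For $i\in I$ and all $j$, we have $|g'_{ij}-g_{ij}|\lesssim\theta+s_j$.*

*Proof.* We have $|\tau'-\tau|\le16\varepsilon$ and $|D'_{ij}-D_{ij}|\le d_i+d_j$. Applying Lemma B.3 in both directions, with $\gamma=0$, $\alpha=d_i$ and $b=d$, gives
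$$|r'_i-r_i|\lesssim d_i+\theta r_i.$$
Apply it again to $a_j=r_j+\eta D_{ij}$, with $\gamma=C\theta$, $\alpha=\eta d_i$ and $b=Cd$. This gives
$$\frac{|h'_i-h_i|}{h_i}+\frac{|\omega'_i-\omega_i|}{\omega_i}\lesssim\theta+\eta s_i,\qquad \|\omega'-\omega\|_1\lesssim k\theta.\tag{B.7}$$

Consider the first factor of $f_{ij}$. If $r_j>7h_j$, it vanishes for both data sets. Otherwise it changes by at most $C(\theta+s_j)$. The second factor vanishes for both data sets if $\eta D_{ij}>3h_i$. Otherwise $h_j\le4h_i$, and this factor changes by at most
$$C\big(\eta(d_i+d_j)/h_i+\theta+\eta s_i\big)\lesssim\theta+\eta s_i+s_j.$$
This proves the first claim.

If $D_{lj}>10\Lambda h_j$, then $E_{lj}=E'_{lj}=5\Lambda$. Otherwise (B.3) and (B.7) give
$$|E'_{lj}-E_{lj}|\lesssim\frac{d_l+d_j}{h_j}+\Lambda(\theta+\eta s_j)\lesssim s_l+s_j+k\theta.$$
Apply Lemma B.1(3) to column $j$, with $a=C(s_j+k\theta)$ and $C$ large enough. By (B.6) and (B.7),
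$$\sum_l\omega_l\big(|U'_{lj}-U_{lj}|-a\big)_+\lesssim\sum_l\omega_ls_l\lesssim k\theta.\tag{B.8}$$

Fusion turns this average bound into a bound for each core row. Let $i\in I$. If $D_{ij}>10\Lambda h_j$, then $g_{ij}=g'_{ij}=0$ by (B.2). Otherwise column $j$ of $E$ varies on $N_i$ by at most
$$12h_i/h_j\le18<\lambda\,\omega(N_i).$$
The inequality is strict, so the fusion condition also holds for $(E',\omega')$ on the same index set. Thus column $j$ of both $U$ and $U'$ is constant on $N_i$. Since $i\in N_i$ and $\omega(N_i)\ge6^{-p}$, (B.8) yields $|U'_{ij}-U_{ij}|\lesssim s_j+k\theta$. Dividing by $2\Lambda$ proves the second claim. ∎

**Lemma B.6.** *For all $i$, we have $\|P'_i-P_i\|_1\lesssim q(\theta+\eta s_i)$. For $i\in I$, we have $\|Q'_i-Q_i\|_1\lesssim q\theta$.*

*Proof.* Let $w$ be row $i$ of $f$ with $\alpha=\theta+\eta s_i$, or row $i$ of $g$ with $\alpha=\theta$. In both cases,
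$$Z:=\sum_j\omega_jw_j^q\ge6^{-p},\qquad |w'_j-w_j|\lesssim\alpha+s_j.$$
Put $\bar w_j=\max\{w_j,w'_j\}\le1$. For a small enough perturbation, $\sum_j\omega_j\bar w_j^q\le2Z$. By Hölder's inequality and $k^{1/q}\le e$,
$$M:=\sum_j\omega_j\bar w_j^{q-1}\le2Z\Big(\frac{\|\omega\|_1}{2Z}\Big)^{1/q}\lesssim Z.$$
Using (B.7), the mean value theorem, and Hölder's inequality with (B.6), we obtain
$$\sum_j\big|\omega'_j(w'_j)^q-\omega_jw_j^q\big|\lesssim q\sum_j\omega_j\bar w_j^{q-1}(\alpha+s_j)\le q\big(M\alpha+M^{1-1/p}\theta\big)\lesssim qZ\alpha.$$
The $\ell_1$ distance between the normalized rows is at most $2/Z$ times the left side. ∎

### B.5 Combining Bounds

For $j\in I$, write
$$y'_j-y_j=\sum_lQ_{jl}(x'_l-x_l)+\sum_l(Q'_{jl}-Q_{jl})(x'_l-x'_j).$$
On the support of $Q_j$ we have $h_l\le2h_j$ and $Q_{jl}\le6^p\omega_l$. So the first sum has norm at most $2h_j(\sum_lQ_{jl}s_l^p)^{1/p}\le12h_j\theta$. Every nonzero term of the second sum has $\|x'_l-x'_j\|\lesssim kh_j$. Lemma B.6 therefore gives
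$$\|y'_j-y_j\|\lesssim qk\theta h_j.$$

Let $\nu_i=\sum_jP_{ij}\delta_{y_j}$. By (B.5), all atoms of $\nu_i$ and $\nu'_i$ lie within $Ckh_i$ of $x_i$. Move mass $\min\{P_{ij},P'_{ij}\}$ from $y_j$ to $y'_j$, and couple the remaining mass arbitrarily. By (B.4), Lemma B.6 and $k\eta\le1$,
$$W_1(\nu_i,\nu'_i)\lesssim qk\theta h_i+kh_i\,q(\theta+\eta s_i)\lesssim q(k\theta h_i+d_i).$$
Averaging with weights $\mu_i$ and using Lemma B.4(3), we conclude that
$$W_1(\mathcal A_{\rm SON}\,\mu,\mathcal A_{\rm SON}\,\mu')\lesssim q\big(k\theta\|h\|_\mu+\varepsilon\big)\lesssim qk^{1+1/p}\varepsilon.\tag{B.9}$$

The final bound in (B.9) also holds when $\mu\in\mathcal P_k$. In that case $\mathcal A_{\rm SON}\,\mu=\mu$ and $\mathrm{opt}(\mu')\le\varepsilon^p$, so it follows from part 2 and the triangle inequality.

Now let $\mu,\mu'\in\mathcal P$ be arbitrary. Split their atoms along an optimal coupling, so that they have common masses $\mu_i$ and $\|d\|_\mu=W_p(\mu,\mu')$. Define
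$$\Gamma(t)=\mathcal A_{\rm SON}\Big(\sum_i\mu_i\delta_{(1-t)x_i+tx'_i}\Big),\qquad t\in[0,1].$$
By (B.9), for every $t$ and all $t'$ sufficiently close to $t$,
$$W_1(\Gamma(t),\Gamma(t'))\le Cqk^{1+1/p}\,W_p(\mu,\mu')\,|t-t'|.$$
A curve that satisfies such a bound at every point of an interval is Lipschitz with the same constant. Comparing its endpoints proves part 3. ∎

## C Proof of Proposition 1

Fix a unit vector $e$ and a linear functional $\ell$ of norm one with $\ell(e)=1$.

**Part 1.** Put mass $(1-2\xi)/(k-1)$ at each of $0,e,\dots,(k-2)e$. Put mass $\xi$ at each of $se$ and $te$, where $(s,t)$ ranges over the triangle $0\le s\le t\le1$. The optimal cost is at most $2\xi$. For small enough $\xi$, a finite ratio therefore forces a center within distance $1/3$ of each of the $k-1$ heavy atoms.

Let $\psi:\mathcal X\to\mathbb R/\mathbb Z$ be given by $\psi(x)=\min\{1,(3\ell(x)-1)_+\}$. It vanishes at those $k-1$ centers. So the image of the center set under $\psi$ is $\{0,G(s,t)\}$ for a single value $G(s,t)$. Hausdorff continuity makes $G$ continuous on the triangle.

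In the interior of each side, the data have exactly $k$ atoms, which must be the centers. Thus $G=\psi(te)$ on the side $s=0$, and $G=\psi(se)$ on the sides $t=1$ and $s=t$. Along the loop $(0,0)\to(0,1)\to(1,1)\to(0,0)$, the winding number of $G$ is $1+1-1=1$. This is impossible for a map that is continuous on the whole triangle.

**Part 2.** Let $\mu_s$ put mass $(1-\xi)/k$ at each of $0,e,\dots,(k-1)e$ and mass $\xi$ at $se$, for $s\in[0,1]$. Suppose that $\mathcal A$ fixes $\mathcal P_k$ and is $L$-Lipschitz into $W_{p'}$. Then $\nu_s=\mathcal A\mu_s$ satisfies $\nu_0=\mu_0$, $\nu_1=\mu_1$ and
$$W_{p'}(\nu_s,\nu_t)\le L\xi^{1/p}|s-t|.$$
For small enough $\xi$, each $\nu_s$ must have an atom within $1/4$ of each of the $k$ heavy atoms. It therefore has no other atoms.

Let $a(s)$ be the mass of its atom near $0$. Any coupling of $\nu_s$ and $\nu_t$ moves mass at least $|a(s)-a(t)|$ over a distance of at least $1/2$. Hence
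$$|a(s)-a(t)|\le\big(2L\xi^{1/p}|s-t|\big)^{p'}.$$
Since $p'>1$, the function $a$ is constant. This contradicts $a(0)-a(1)=\xi$. ∎
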